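\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks

\title{\bf Reward-Mixing and Latent MDPs with Many Contexts\\ are Learnable under Smoothed Priors}
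\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent Markov decision process (LMDP), each episode takes place in one of $M$ unknown MDPs, which is drawn from a prior and never revealed. Reward-mixing MDPs (RMMDPs) are the case in which the $M$ MDPs share their transitions. For both models, known lower bounds rule out sample complexity polynomial in $M$. We show that these lower bounds depend on a finely tuned prior. Let the $M$ MDPs be chosen adversarially, and let \emph{only the $M$ mixing weights} be random, with conditional densities at most $1/\sigma$. For every fixed $\delta>0$, an $\epsilon$-optimal history-dependent policy of an RMMDP can then be learned from $\poly(M,S,A,H,Z,1/\sigma)\cdot\epsilon^{-2-\delta}$ episodes, with no further assumption. Here $S,A,Z$ are the numbers of states, actions and reward values, and $H$ is the horizon. The same bound holds for LMDPs, with an additional polynomial dependence on a reachability parameter. This parameter equals one when transitions are deterministic, a case in which the worst prior requires exponentially many episodes. The main tool is a tangent space theorem for normed spaces: a single mixture with random weights, known to polynomial accuracy, determines a subspace of polynomial dimension that nearly contains all of its components, even when they are not identifiable. We also show that polynomial dependence on $1/\sigma$ is necessary.
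\end{abstract}

\section{Introduction}

Reinforcement learning (RL) under partial observability can require a number of episodes exponential in the horizon \cite{kal16}, and much work has gone into finding structure that removes this barrier. One common structure is a hidden variable that stays fixed during an episode, such as the type of a user or the identity of a task \cite{bl13,hdm15}. Latent MDPs (LMDPs) describe this situation \cite{kwon21rl}. There are $M$ MDPs, called \emph{contexts}, and a \emph{prior} $w$ over them. An unobserved context is drawn from $w$ in every episode, so a good policy has to act on its whole history.

The main obstacle is the number of contexts. For reward-mixing MDPs (RMMDPs) \cite{kwon21rm}, Kwon, Efroni, Caramanis and Mannor \cite{source} learn a near-optimal policy from $\poly(M,S,A,H,Z)^{M}/\epsilon^2$ episodes, up to logarithms. They also prove a lower bound of $(SA)^{\Omega(\sqrt M)}/\epsilon^2$ for small $\epsilon$, and ask which natural assumptions bring the cost down. For general LMDPs the exponent is linear in $M$, both in the lower bound \cite{kwon21rl} and in the upper bound \cite{kwon24}. The published guarantees that are polynomial in $M$ assume that the contexts can be told apart, through separation, through full-rank tests, or because they are revealed in hindsight.

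The hard instances all rest on cancellation. Their contexts behave very differently from one another, but the weights are balanced so that the differences vanish in the mixture unless one secret action sequence is played. In an application the weights are the frequencies of types in a population, and there is no reason for them to be tuned to the dynamics. We therefore ask whether hardness survives when the contexts are arbitrary and the prior is slightly random. The answer is not evident. There are only $M$ random numbers, while there are exponentially many histories along which a cancellation could occur.

\subsection{Our Contributions}

Call a random prior \emph{$\sigma$-smooth} if each weight has density at most $1/\sigma$ given the relative proportions of the others. A uniformly random prior is $(1/M)$-smooth. An inverse-polynomial random perturbation of any fixed prior is smooth with inverse-polynomial $\sigma$. Fix any $\delta>0$ and a constant failure probability.
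\begin{enumerate}
\item Every RMMDP with a $\sigma$-smooth prior can be learned from $\poly(M,S,A,H,Z,1/\sigma)\cdot\epsilon^{-2-\delta}$ episodes. Nothing is assumed about the transitions or the reward models (Theorem~\ref{thm:rmmdp}).
\item The same bound, with an extra factor $\poly(1/\kappa)$, holds for LMDPs in which each context can reach each state at each time either with probability at least $\kappa$ or not at all (Theorem~\ref{thm:lmdp}). The learner obtains a model that is accurate for all history-dependent policies. Deterministic transitions have $\kappa=1$.
\item Both results rest on a theorem about mixtures in an arbitrary normed space (Theorem~\ref{thm:tangent}). If a set of mixtures has small metric entropy, then the approximate location of a mixture with random weights determines a low-dimensional subspace close to all of its components.
\item Even with two states and $\kappa=1$, the order of $\min\{A^{M-1},(M\sigma)^{-2}\}$ episodes is necessary (Theorem~\ref{thm:lower}). The exponential saving is thus due to the randomness of the prior.
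\end{enumerate}
Our results concern sample complexity only. The learner is not computationally efficient, and the degree of the polynomial is a very large constant depending on $\delta$, which we have not tried to optimize.

\subsection{Related Work}

\paragraph{Latent and reward-mixing MDPs} The case $M=2$ of RMMDPs with equal weights was solved in \cite{kwon21rm}, and general $M$ in \cite{source} by matching moments of degree $2M-1$. The single-state case is studied in \cite{kwon22mab}, and general LMDPs in \cite{kwon24}. The last three bounds hold for every prior and are exponential in $M$ for long horizons. Polynomial bounds are known when the context is revealed after each episode \cite{kwon21rl,zwd23}, and when the contexts are separated and the horizon is long enough to identify them \cite{kwon21rl,cdgr24}. In our setting it may be impossible to identify the context of an episode, or to recover the $M$ MDPs from any amount of data.

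\paragraph{Tractable POMDP classes} Revealing and observable POMDPs and related predictive state representations \cite{lcsj22,gmr22,zusl23} require known short tests whose outcomes determine the predictive state in a well-conditioned way. We do not assume such tests. Our learner finds its own tests, and they can be as long as the episode.

\paragraph{Smoothed analysis} Smoothed analysis \cite{st04} has been applied to mixture models by perturbing the \emph{components}, which makes moment tensors well conditioned and parameters identifiable \cite{bcmv14,ghk15}. We perturb only the weights. All linear dependencies among the components are left intact, so those arguments do not apply.

\paragraph{Tangent spaces and entropy} Terracini's lemma \cite{ter11} implies that the tangent space at a generic point of a secant variety contains the points being mixed. The joints theorem \cite{gk10} and results on tangent fields \cite{des25} express a similar principle: a small set cannot contain lines in many independent directions through most of its points. We need a version with polynomial bounds in a non-Euclidean space of exponential dimension. Our proof builds on the entropy method for harmonic functions \cite{kv83}, in the quantitative form of Benjamini, Duminil-Copin, Kozma and Yadin \cite{bdky15}. From there we take the concavity of the entropy of a stationary walk and its use to bound gradients. We apply this bound at several time scales and multiply the resulting operators, which gives a finite-dimensionality statement in the spirit of \cite{kle10}.

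\section{Preliminaries}
\label{sec:prelim}

Let $\mS$, $\mA$ and $\mZ\subset[-1,1]$ be finite sets of states, actions and rewards, of sizes $S$, $A$ and $Z$. An MDP $\mu$ is a sequence of kernels $\mu^t(r,s'\mid s,a)$ for $t=0,\dots,H-1$. Episodes start in a fixed state $s_0=s^\circ$. A random or context-dependent initial state is modeled by one extra step.

\begin{definition}[LMDP and RMMDP]
An LMDP consists of MDPs $\mu_1,\dots,\mu_M$, where $M\ge2$, and a probability vector $w$ on $[M]$. In each episode an index $m\sim w$ is drawn afresh, and the agent interacts with $\mu_m$ for $H$ steps without observing $m$. The LMDP is an RMMDP if $\mu_m^t(r,s'\mid s,a)=\mu_m^t(r\mid s,a)P^t(s'\mid s,a)$ for kernels $P^t$ that do not depend on $m$.
\end{definition}

Let $\Pi$ be the finite set of deterministic history-dependent policies. Randomized policies are mixtures of these. A policy is \emph{$\epsilon$-optimal} if its expected total reward is within $\epsilon$ of the maximum over $\Pi$.

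\begin{definition}[Smooth Prior]
A distribution $\mW$ on probability vectors is \emph{$\sigma$-smooth} if, for $w\sim\mW$ and every $m$, we have $w_m<1$ almost surely, and $w_m$ has density at most $1/\sigma$ conditionally on $(w_j/(1-w_m))_{j\ne m}$.
\end{definition}

The contexts are fixed first. Then $w\sim\mW$ is drawn \emph{once} and is used in all episodes. The learner knows $M$ and $\sigma$, but not the contexts, $\mW$ or $w$. Two examples are checked in Appendix~\ref{app:examples}:
\begin{itemize}
\item[(a)] The uniform distribution on the simplex is $(1/M)$-smooth.
\item[(b)] Take any prior $\bar w$ and $\alpha\in(0,1]$. Add independent uniform variables on $[\alpha/M,2\alpha/M]$ to its entries and normalize. The result is $\alpha^2/(18M)$-smooth and lies within $\ell_1$-distance $4\alpha$ of $\bar w$.
\end{itemize}

\begin{definition}[Reachability]
Let $p^\pi_\mu(t,s)$ be the probability that $s_t=s$ when $\pi$ is run in $\mu$, and let $p_\mu(t,s)=\max_\pi p_\mu^\pi(t,s)$. The MDP $\mu$ is \emph{$\kappa$-reachable} if $p_\mu(t,s)\in\{0\}\cup[\kappa,1]$ for all $s$ and all $t<H$.
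\end{definition}

This condition concerns each context on its own. Different contexts may reach different states, using different policies.

\paragraph{Notation} For $0\le i\le j\le H$, a \emph{segment} from $i$ to $j$ is a sequence $h=(s_i,a_i,r_i,s_{i+1},\dots,s_j)$. Let $\BB_{i,j}$ be the space of real functions on these segments, with norm
\[
\|y\|=\max_{s,\pi}\ \sum_{h\text{ starts at }s\text{ and follows }\pi}|y(h)|,
\]
where $\pi$ ranges over deterministic history-dependent policies that start at time $i$. For $y\in\BB_{i,l}$ and $y'\in\BB_{l,j}$, define $yy'\in\BB_{i,j}$ by $(yy')(h)=y(h_{i:l})\,y'(h_{l:j})$. This product is bilinear and associative. It satisfies $\|yy'\|\le\|y\|\|y'\|$, because after any fixed $h_{i:l}$ a policy continues as a policy from time $l$. For subspaces $V,V'$ we write $VV'$ for the span of all products, so that $\dim(VV')\le\dim V\cdot\dim V'$.

For an MDP $\mu$ and $i<j$, define $U_{i,j}(\mu)\in\BB_{i,j}$ by
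\[
U_{i,j}(\mu)(h)=\indic{p_\mu(i,s_i)>0}\prod_{t=i}^{j-1}\mu^t(r_t,s_{t+1}\mid s_t,a_t),
\]
and let $U_{i,i}(\mu)=1$. Then $\|U_{i,j}\|\le1$. Also $U_{i,l}U_{l,j}=U_{i,j}$, since a segment of positive probability from a reachable state ends in a reachable state. Write $\BB_t=\BB_{0,t}$. For $t\ge1$, the first $t$ steps of an LMDP are described by
\[
Y_t=\sum_{m=1}^M w_m\,U_{0,t}(\mu_m)\in\BB_t .
\]
Let $\Sigma_t$ be the set of these vectors over all LMDPs with $M$ contexts. It is a compact subset of the unit ball. For two LMDPs, $\|Y_H-Y_H'\|$ is the largest $\ell_1$-distance between their trajectory distributions under a common policy. Hence the values of every policy in the two models differ by at most $H\|Y_H-Y'_H\|$. For nonempty $\Pi_0\subseteq\Pi$, let $\|y\|_{\Pi_0}\le\|y\|$ be the seminorm on $\BB_t$ obtained by restricting the maximum to $s=s^\circ$ and $\pi\in\Pi_0$. On the span of $\Sigma_t$ we have $\|\cdot\|_\Pi=\|\cdot\|$.

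Finally, any finite set of linear functionals on a space of dimension at most $J$ has a \emph{barycentric spanner} \cite{ak08}. This is a subset of at most $J$ members such that every member is a linear combination of them with coefficients in $[-1,1]$. To obtain one, choose a basis of the span that maximizes the absolute determinant and apply Cramer's rule.

\section{Learning from Approximate Tangent Spaces}
\label{sec:algo}

An \emph{instance} is a tuple of $\kappa$-reachable contexts together with a $\sigma$-smooth distribution $\mW$. We first suppose that the instance is drawn from a known, finitely supported distribution $\Lambda$, called the \emph{hyperprior}. Our bounds do not depend on $\Lambda$, so a minimax argument removes it at the end.

\subsection{Overview of Our Approach}

Suppose we knew a low-dimensional subspace containing the vectors $U_{0,t}(\mu_m)$. It would contain $Y_t$, and learning $Y_t$ would be a linear regression problem. However, the data only ever give information about one point in the convex hull of these vectors. This leads to the following question:
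\begin{center}
\emph{Does a single mixture determine a small subspace that contains its components?}
\end{center}
For a particular mixture the answer can be no. In the lock of Section~\ref{sec:lower}, exponentially many tuples of contexts give the same $Y_{H-1}$ under uniform weights. We show that this cannot be typical. Changing one weight moves the mixture along a line segment inside $\Sigma_t$. If the segments through a typical point went in very many independent directions, a random walk along them would gain entropy quickly. Its entropy is bounded, because $\Sigma_t$ has only polynomially many parameters.

Two difficulties arise when we use this for exploration. The first is adaptivity. Experiments chosen from the data depend on $w$, so we cannot treat $w$ as random given those experiments. We avoid this by partitioning $\Sigma_t$ into small cells in the norm $\|\cdot\|$, which accounts for all policies at once, and attaching a subspace to each cell. The event that this subspace is close to the true contexts then does not refer to the learner's experiments.

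The second difficulty is accuracy. To find the cell we need $Y_t$ to very high accuracy, and the subspace we get back is far less accurate. Used directly, it would lose accuracy at each of the $H$ steps. We repair the loss with the Markov property of the individual contexts. A subspace with moderate error can be turned into a larger subspace whose error is any desired power of a small number, without collecting more data. Algorithm~\ref{alg:main} puts these steps together.

\begin{algorithm}[t]
\caption{Tangent, Amplify, Regress (\texttt{TAR})}
\label{alg:main}
{\bf Input:} hyperprior $\Lambda$, orders $k_1,\dots,k_H$
\begin{algorithmic}[1]
\STATE For each $1\le t<H$, partition $\Sigma_t$ into cells (Lemma~\ref{lem:pad})
\STATE Attach a subspace $T_{t,x}\subseteq\BB_t$ to each cell $x$ of $\Sigma_t$ (Theorem~\ref{thm:tangent}), and set $W_1\gets\BB_1$
\FOR{$t=1,\dots,H$}
\STATE Collect episodes and compute $\hat Y_t\in\Sigma_t$ by regression in $W_t$ (Lemma~\ref{lem:regress})
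\IF{$t<H$}
\STATE Let $x$ be the cell of $\hat Y_t$, and let $W_{t+1}$ be the order-$k_{t+1}$ amplification of $T_{t,x}$ (Lemma~\ref{lem:amplify})
\ENDIF
\ENDFOR
\STATE {\bf Return} an LMDP described by $\hat Y_H$, and its optimal policy
\end{algorithmic}
\end{algorithm}

\subsection{Locating the Mixture}

The learner has only an estimate of $Y_t$, so $Y_t$ should rarely lie near the boundary of its cell. The region-growing argument \cite{lr99} provides such a partition.

\begin{lemma}[Padded Partition]
\label{lem:pad}
Let $d\ge1$ and $\zeta\in(0,1)$. Let $Y$ be a random point of a compact subset $\Sigma$ of a normed space, and suppose that $\Sigma$ has a $(\rho/4)$-net of size at most $e^d$. Let $0<\rho'\le\zeta\rho/(100d)$. Then $\Sigma$ has a partition into at most $e^d$ Borel cells of diameter at most $\rho$ such that, with probability at least $1-2\zeta$, every point of $\Sigma$ within distance $\rho'$ of $Y$ lies in the cell of $Y$.
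\end{lemma}

\subsection{Regression in a Known Subspace}

\begin{lemma}[Regression]
\label{lem:regress}
Let $W\subseteq\BB_t$ be a given subspace of dimension at most $J\ge1$, and suppose that $\dist(Y_t,W)\le\xi$. Using at most $J\lceil2\xi^{-2}\log(2J/\zeta)\rceil$ episodes with policies in $\Pi_0$, one can find $\hat Y_t\in\Sigma_t$ that satisfies $\|\hat Y_t-Y_t\|_{\Pi_0}\le6J\xi$ with probability at least $1-\zeta$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}. Regression multiplies the error of the subspace by its dimension. We therefore need subspaces whose error is a high inverse power of their dimension.

\paragraph{Computational Cost} The partitions have exponentially many cells, the subspaces depend on $\Lambda$, and $\Lambda$ is removed nonconstructively. As in \cite{source}, we count only episodes.

\section{Main Theoretical Results}
\label{sec:main}

Our first result answers the question of Section~\ref{sec:algo}. It makes no reference to MDPs, and its bounds do not depend on the norm or on the ambient dimension.

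\begin{theorem}[Tangent Spaces at Typical Mixtures]
\label{thm:tangent}
For every integer $\ell\ge1$ there is a constant $C_\ell$ with the following property. Let $d\ge1$, $\zeta\in(0,1)$ and $L=d/\zeta$, and let $D\ge\max\{2,L\}$ be an integer. Let $\Sigma$ be a compact subset of the unit ball of a finite-dimensional normed space, partitioned into at most $e^d$ Borel cells of diameter at most
\[
\rho=D^{-128\ell(2\ell+3)}.
\]
Let $(b,c)$ be a random pair of points whose connecting line segment lies in $\Sigma$. Let $u$ be uniform on $[0,1]$ and independent of $(b,c)$, and let $X$ be the cell of $(1-u)b+uc$. Then one can assign to each cell $x$ a subspace $T_x$ of dimension at most $2\ell D+1$ so that
\[
\PP\big(\dist(c,T_X)>C_\ell\,L^{\ell+2}D^{-\ell}\big)\le\zeta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:tangent}. It considers a walk on cells that repeatedly samples a segment through the current cell and takes a small step along it. The position of the walk is nearly a martingale, so its first step can be recovered from its position at a much later time by conditional expectation. We factor this conditional expectation through $2\ell$ intermediate times. The entropy bound makes each rescaled factor close to an operator of Hilbert--Schmidt norm $O(\sqrt L)$. A product of many such operators has rapidly decaying singular values.

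In our application $c$ is one context, $b$ is the mixture of the others, and $u$ is the weight of $c$. The error in Theorem~\ref{thm:tangent} is much larger than the cell diameter $\rho$. The next lemma, proved in Appendix~\ref{app:amplify}, brings it back below $\rho$ and extends the subspace by one time step.

\begin{lemma}[Amplification]
\label{lem:amplify}
Let $1\le t<H$, let $T\subseteq\BB_t$ have dimension at most $D\ge1$, and let $\beta\le\kappa/(4D)$. For every integer $k\ge1$ there is a subspace $W\subseteq\BB_{t+1}$ of dimension at most $(2HS^3AZD)^k$ such that every $\kappa$-reachable MDP $\mu$ with $\dist(U_{0,t}(\mu),T)\le\beta$ satisfies
\[
\dist\big(U_{0,t+1}(\mu),W\big)\le(4HD\beta/\kappa)^k .
\]
\end{lemma}

A constant order $k$ suffices to locate the next cell, so the same polynomial accuracy is maintained over all $H$ steps. Only the last step uses an order that depends on $\epsilon$.

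\begin{theorem}[Sample Complexity of LMDPs with Smooth Priors]
\label{thm:lmdp}
For every $\delta>0$ there is a constant $C$ such that, for all $\epsilon,\eta\in(0,1)$ and $\sigma,\kappa\in(0,1]$, some randomized algorithm using at most
\[
K=\Big(\frac{MSAHZ}{\sigma\kappa\eta}\Big)^{C}\cdot\epsilon^{-2-\delta}
\]
episodes has the following guarantee. For all $\kappa$-reachable contexts $\mu_1,\dots,\mu_M$ and every $\sigma$-smooth $\mW$, with probability at least $1-\eta$ over $w\sim\mW$ and the run of the algorithm, it returns an LMDP whose trajectory distribution is within $\ell_1$-distance $\epsilon/(2H)$ of the true one under every policy. An optimal policy of the returned LMDP is then $\epsilon$-optimal.
\end{theorem}

\subsection{RMMDPs without Reachability}

When transitions are shared, a policy that ignores rewards reaches a state independently of the context. The learner can therefore restart from any state that matters by repeated attempts, without changing the prior. This removes $\kappa$ and keeps the dependence on $\epsilon$.

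\begin{theorem}[Sample Complexity of RMMDPs with Smooth Priors]
\label{thm:rmmdp}
For every $\delta>0$ there is a constant $C$ such that, for all $\epsilon,\eta\in(0,1)$ and $\sigma\in(0,1]$, some randomized algorithm using at most
\[
K=\Big(\frac{MSAHZ}{\sigma\eta}\Big)^{C}\cdot\epsilon^{-2-\delta}
\]
episodes has the following guarantee. For all transition kernels, all $M$ reward models and every $\sigma$-smooth $\mW$, it returns an $\epsilon$-optimal policy of the RMMDP with probability at least $1-\eta$ over $w\sim\mW$ and the run of the algorithm.
\end{theorem}

For comparison, under the worst prior the factor in front of $\epsilon^{-2}$ is at least $(SA)^{\Omega(\sqrt M)}$ \cite{source}. Theorems~\ref{thm:lmdp} and~\ref{thm:rmmdp} are proved in Appendix~\ref{app:upper}.

\subsection{Most Priors and Perturbed Models}

\begin{corollary}
\label{cor:main}
Fix $\delta>0$. In each case below, an $\epsilon$-optimal policy can be learned with probability at least $1-\eta$ by an algorithm that does not know the contexts or the prior.
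\begin{enumerate}
\item Fix any contexts that have either shared transitions or deterministic transitions. For every prior outside a set of relative volume $\eta$ in the simplex, $\poly(M,S,A,H,Z,1/\eta)\cdot\epsilon^{-2-\delta}$ episodes suffice.
\item Take any LMDP, perturb its prior as in example (b), and let each transition go to a uniformly random state with probability $\alpha$. Then $\poly(M,S,A,H,Z,1/\alpha,1/\eta)\cdot\epsilon^{-2-\delta}$ episodes suffice.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, use example (a) and failure probability $\eta^2$ in Theorem~\ref{thm:rmmdp}, or in Theorem~\ref{thm:lmdp} with $\kappa=1$. Then apply Markov's inequality to the failure probability as a function of $w$. For the second part, apply Theorem~\ref{thm:lmdp} with $\sigma=\alpha^2/(18M)$ and $\kappa=\alpha/S$.
\end{proof}

\begin{remark}[Role of $\kappa$]
Reachability is used only in Lemma~\ref{lem:amplify}, where we divide by the probability of reaching a state in order to control what a context does afterwards. We do not know whether Theorem~\ref{thm:lmdp} holds without it.
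\end{remark}

\section{Lower Bound}
\label{sec:lower}

We now show that reachability does not make the problem easy, and that the dependence on $1/\sigma$ cannot be logarithmic. We use a version of the combination lock of \cite{kwon21rl}.

There are two states, \emph{live} and \emph{dead}. Episodes start live, the dead state is absorbing, and $H=M$. Fix a secret $a^*\in\mA^{M-1}$. At the $j$-th step, for $1\le j\le M-1$, a live episode with context $m$ and action $a$ evolves as follows:
\begin{itemize}
\item if $j<m<M$, it stays live;
\item if $m=j$, it stays live exactly when $a\ne a_j^*$;
\item if $m<j$ or $m=M$, it stays live exactly when $a=a^*_j$.
\end{itemize}
The last step pays $1$ if the episode is live and $m=M$. All other rewards are $0$.

Whatever actions are played, exactly one context dies at each of the first $M-1$ steps. Under the uniform prior, the time of death therefore carries no information about $a^*$. Under a nearly uniform prior it carries little.

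\begin{theorem}[Lower Bound with Smooth Priors]
\label{thm:lower}
Let $M,A\ge2$ and $0<\sigma\le1/(8M)$. There is a $\sigma$-smooth $\mW$ such that any algorithm that returns a $1/(4M)$-optimal policy with probability at least $2/3$ for every secret $a^*$ needs
\[
K\ge\min\Big\{\frac{A^{M-1}}{3}-2,\ \frac1{288M^2\sigma^2}\Big\}
\]
episodes. All contexts in this family are deterministic, so $\kappa=1$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

A small random perturbation of the prior is enough to make RMMDPs, and LMDPs with reachable states, learnable from a number of episodes polynomial in the number of contexts. No separation or identifiability is needed. Three questions remain open: whether $\kappa$ can be removed for general LMDPs, whether the degree of the polynomial can be made small, and whether an explicit method such as optimistic maximum likelihood achieves a similar guarantee. Theorem~\ref{thm:tangent} uses nothing about the components beyond a covering number, so it may also apply to mixtures of other interactive models.

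\newpage
\appendix

\section{Proof of Theorem \ref{thm:tangent}}
\label{app:tangent}

In this section $\lesssim$ hides constants that depend only on $\ell$. Set
\[
R=D^{16\ell},\qquad t_j=R^j\quad(0\le j\le2\ell+1),\qquad\lambda=R^{-(8\ell+12)},
\]
so that $\rho=\lambda^2$. Note that $d\le L$ and $1/\zeta\le L\le D$. Choose a point $y_x$ in each nonempty cell $x$.

\subsection{A Random Walk on Cells}

Let $v=c-b$, so that $\|v\|\le2$ and $X$ is the cell of $b+uv$. Let $\chi$ be an independent uniform sign. Put $u'=u+\chi\lambda$ if this lies in $[0,1]$. Otherwise put $u'=u$, and say that the step is \emph{rejected}. Rejection has probability $\lambda$. The variable $u'$ is again uniform and independent of $(b,c)$, so the cell $X'$ of $b+u'v$ has the same distribution as $X$. Let $(X_n)_{n\ge0}$ be the stationary Markov chain, on the cells of positive probability, with $(X_0,X_1)=(X,X')$.

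Since cells have diameter at most $\rho$,
\begin{equation}
\label{eq:step}
\big\|y_{X_1}-y_{X_0}-\chi\lambda v\,\indic{\text{not rejected}}\big\|\le2\rho .
\end{equation}
In particular, every step of $y_{X_n}$ has norm at most $4\lambda$. Define the drift $\omega(x)=\Exs[y_{X_1}-y_{X_0}\mid X_0=x]$. As $\chi$ is independent of $(X,v)$, equation \eqref{eq:step} gives
\[
\|\omega(x)\|\le2\lambda\,\PP(\text{rejected}\mid X=x)+2\rho .
\]
Hence $(\Exs\|\omega(X)\|^4)^{1/4}\le2\lambda^{5/4}+2\lambda^2\le4\lambda^{5/4}$. By stationarity, the total drift $\Delta=\sum_{n<t_{2\ell+1}}\|\omega(X_n)\|$ satisfies
\begin{equation}
\label{eq:drift}
(\Exs\Delta^4)^{1/4}\le4t_{2\ell+1}\lambda^{5/4}=4\lambda R^{-2}.
\end{equation}

The following entropy calculation is as in \cite{bdky15}. Let $\mathsf H_n\le d$ be the conditional entropy of $X_n$ given $X_0$, so $\mathsf H_0=0$. The Markov property and stationarity give $I(X_i;X_n\mid X_0)=\mathsf H_n-\mathsf H_{n-i}$ for $1\le i\le n$. Taking $i=1$ and applying the data processing inequality shows that $\mathsf H_n-\mathsf H_{n-1}$ is nonincreasing in $n$. Thus $\mathsf H_n-\mathsf H_{n-i}\le(i/n)\mathsf H_n$, and
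\begin{equation}
\label{eq:info}
I(X_{t_j};X_{t_{j+1}}\mid X_0)\le d/R\qquad(0\le j\le2\ell).
\end{equation}

Call a cell $x_0$ of positive probability \emph{good} if
\begin{equation}
\label{eq:good}
\Exs[\Delta^4\mid X_0=x_0]^{1/4}\le\frac{\lambda}{R}
\qquad\text{and}\qquad
\sum_{j=0}^{2\ell}I(X_{t_j};X_{t_{j+1}}\mid X_0=x_0)\le\frac{4(2\ell+1)L}{R}.
\end{equation}
By \eqref{eq:drift}, \eqref{eq:info} and Markov's inequality, the first condition fails with probability at most $(4/R)^4\le\zeta/4$, and the second with probability at most $\zeta/4$.

Until the last paragraph of the proof, we fix a good $x_0$ and condition on $X_0=x_0$. Let $\nu_j$ be the distribution of $X_{t_j}$, and define the vector-valued function
\[
g_j(x)=\frac{y_x-y_{x_0}}{\lambda\sqrt{t_j}}
\]
on its support. For a vector-valued function $g$ on this support, write $\|g\|_p=(\Exs_{x\sim\nu_j}\|g(x)\|^p)^{1/p}$.

\subsection{The Walk is Diffusive}

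We claim that
\begin{equation}
\label{eq:diffusive}
\|g_j\|_4\lesssim\sqrt d\qquad(0\le j\le2\ell+1).
\end{equation}
Write
\begin{equation}
\label{eq:doob}
y_{X_n}-y_{x_0}=Q_n+\sum_{i<n}\omega(X_i),
\end{equation}
where $Q_n$ is a martingale with $Q_0=0$ and increments of norm at most $8\lambda$. For each cell $x$, choose a linear functional $\phi_x$ of norm at most one with $\phi_x(y_x-y_{x_0})=\|y_x-y_{x_0}\|$. For $n\le t_{2\ell+1}$ we then have
\[
\|y_{X_n}-y_{x_0}\|\le\max_x|\phi_x(Q_n)|+\Delta .
\]
There are at most $e^d$ of these functionals. By Azuma's inequality, the maximum exceeds $8\lambda\sqrt n\,z$ with probability at most $2e^{d-z^2/2}$. Integrating this bound and using \eqref{eq:good} proves \eqref{eq:diffusive}.

\subsection{Passing from One Time Scale to the Next}

A real kernel $G(x,x')$ acts by $(Gg)(x)=\sum_{x'}\nu_{j+1}(x')G(x,x')g(x')$. As an operator from $L^2(\nu_{j+1})$ to $L^2(\nu_j)$, it has Hilbert--Schmidt norm given by $\|G\|_\HS^2=\sum_{x,x'}\nu_j(x)\nu_{j+1}(x')G(x,x')^2$. The triangle and Cauchy--Schwarz inequalities give
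\begin{equation}
\label{eq:hs}
\|Gg\|_2\le\|G\|_\HS\|g\|_2
\end{equation}
for functions $g$ with values in \emph{any} normed space. The same holds for kernels between any two of the measures $\nu_j$.

\begin{lemma}
\label{lem:scale}
For each $0\le j\le2\ell$ there is a kernel $G_j$ with $\|G_j\|_\HS\lesssim\sqrt L$ such that $e_j=g_j-G_jg_{j+1}$ satisfies $\|e_j\|_2\lesssim LD^{-\ell}$.
\end{lemma}

\begin{proof}
Let $f(x,x')=\PP(X_{t_{j+1}}=x'\mid X_{t_j}=x)/\nu_{j+1}(x')$. By \eqref{eq:doob}, the vector
\[
\Exs[y_{X_{t_{j+1}}}\mid X_{t_j}=x]-\Exs[y_{X_{t_{j+1}}}]=\sum_{x'}\nu_{j+1}(x')\big(f(x,x')-1\big)(y_{x'}-y_{x_0})
\]
differs from $y_x-y_{x_0}$ by at most $\Exs[\Delta\mid X_{t_j}=x]+\Exs\Delta$ in norm. Dividing by $\lambda\sqrt{t_j}$ and using \eqref{eq:good}, we get
\begin{equation}
\label{eq:harmonic}
g_j(x)=\sqrt R\sum_{x'}\nu_{j+1}(x')\big(f(x,x')-1\big)g_{j+1}(x')+e'(x),\qquad\|e'\|_2\le2/R .
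\end{equation}
Let $\theta(x)=\sum_{x'}\nu_{j+1}(x')(\sqrt{f(x,x')}-1)^2$. This squared Hellinger distance is at most the Kullback--Leibler divergence of the conditional distribution of $X_{t_{j+1}}$ from $\nu_{j+1}$. So \eqref{eq:good} gives $\Exs_{\nu_j}\theta\lesssim L/R$. Define
\[
G_j(x,x')=2\sqrt R\,\big(\sqrt{f(x,x')}-1\big)\,\indic{\theta(x)\le R^{-3/4}}.
\]
Then $\|G_j\|_\HS^2\le4R\,\Exs_{\nu_j}\theta\lesssim L$. We bound $e_j$ separately on two sets.

The set $\{\theta>R^{-3/4}\}$ has probability $\lesssim LR^{-1/4}$, and $e_j=g_j$ on it. By H\"older's inequality and \eqref{eq:diffusive}, it contributes $\lesssim\sqrt d\,L^{1/4}R^{-1/16}$ to $\|e_j\|_2$.

On $\{\theta\le R^{-3/4}\}$, insert the identity $f-1=2(\sqrt f-1)+(\sqrt f-1)^2$ into \eqref{eq:harmonic}. Apply H\"older's inequality to the measure $\nu_{j+1}(\sqrt f-1)^2$, whose total mass is $\theta(x)$, and use $(\sqrt f-1)^2\le f+1$. This gives
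\begin{align*}
\|e_j(x)-e'(x)\|&\le\sqrt R\sum_{x'}\nu_{j+1}(x')\big(\sqrt{f(x,x')}-1\big)^2\|g_{j+1}(x')\|\\
&\le\sqrt R\,\theta(x)^{3/4}\Big(\sum_{x'}\nu_{j+1}(x')\big(f(x,x')+1\big)\|g_{j+1}(x')\|^4\Big)^{1/4}.
\end{align*}
Here $\sqrt R\,\theta(x)^{3/4}\le R^{-1/16}$. Since $\Exs_{x\sim\nu_j}f(x,x')=1$, the sum in parentheses has mean $2\|g_{j+1}\|_4^4$. This set therefore contributes $\lesssim\sqrt d\,R^{-1/16}+1/R$. The lemma follows because $d\le L$ and $R^{-1/16}=D^{-\ell}$.
\end{proof}

\subsection{Multiplying the Operators}

Iterating Lemma~\ref{lem:scale} gives
\[
g_0=G_0G_1\cdots G_{2\ell}\,g_{2\ell+1}+\sum_{j=0}^{2\ell}G_0\cdots G_{j-1}e_j .
\]
By \eqref{eq:hs}, the last sum has $\|\cdot\|_2$-norm $\lesssim L^{\ell+1}D^{-\ell}$.

Now regard the $G_j$ as operators between scalar $L^2$ spaces. For $j\ge1$, split $G_j=G_j'+G_j''$, where $G'_j$ retains the $D$ largest singular values. Then $G_j'$ has rank at most $D$, and $\|G_j''\|_{\rm op}\le\|G_j\|_\HS/\sqrt D$. The operator
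\[
F=G_0G_1\cdots G_{2\ell}-G_0G_1''\cdots G''_{2\ell}=\sum_{j=1}^{2\ell}G_0G_1''\cdots G_{j-1}''\,G_j'\,G_{j+1}\cdots G_{2\ell}
\]
has rank at most $2\ell D$. Moreover,
\[
\|G_0G_1''\cdots G_{2\ell}''\|_\HS\le\|G_0\|_\HS\prod_{j=1}^{2\ell}\|G''_j\|_{\rm op}\lesssim L^{\ell+1/2}D^{-\ell}.
\]
Applying \eqref{eq:hs} to this product as a single kernel, and using \eqref{eq:diffusive}, we obtain
\begin{equation}
\label{eq:lowrank}
\|g_0-Fg_{2\ell+1}\|_2\lesssim L^{\ell+1}D^{-\ell}.
\end{equation}
The kernel of $F$ is a sum of at most $2\ell D$ products of a function of $x$ and a function of $x'$. Hence all values of $Fg_{2\ell+1}$ lie in one subspace $V_{x_0}$ of dimension at most $2\ell D$.

Set $T_{x}=V_{x}+\mathbb Ry_{x}$ for good cells $x$, and $T_x=\{0\}$ for the others. By \eqref{eq:lowrank} and Markov's inequality, with probability at least $1-3\zeta/4$ the cell $X_0$ is good and
\[
\dist\big((y_{X_1}-y_{X_0})/\lambda,\ V_{X_0}\big)\lesssim\zeta^{-1/2}L^{\ell+1}D^{-\ell}\le L^{\ell+2}D^{-\ell}.
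\]
The first step is rejected with probability $\lambda\le\zeta/4$. If it is not rejected, \eqref{eq:step} shows that $(y_{X_1}-y_{X_0})/\lambda$ is within $2\lambda$ of $\chi v$. So $\dist(v,V_X)\lesssim L^{\ell+2}D^{-\ell}$ with probability at least $1-\zeta$. Finally, $c=(b+uv)+(1-u)v$, and $b+uv$ is within $\rho$ of $y_X$. The same bound therefore holds for $\dist(c,T_X)$. \qed

\section{Proof of Lemma \ref{lem:amplify}}
\label{app:amplify}

All subspaces constructed below are independent of $\mu$. Let $\mu$ satisfy the hypothesis, write $U_{i,j}=U_{i,j}(\mu)$, and choose $\tilde y\in T$ with $\|U_{0,t}-\tilde y\|\le\beta$.

\subsection{From Prefixes to All Segments}

Let $\beta'=2D\beta/\kappa$. We first construct subspaces $T_{i,j}\subseteq\BB_{i,j}$ with
\begin{equation}
\label{eq:segments}
\dim T_{i,j}\le SD\qquad\text{and}\qquad\dist(U_{i,j},T_{i,j})\le\beta'\qquad(0\le i<j\le t).
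\end{equation}
Fix $i<j$, a state $s$ and an action $a^\circ$. For a deterministic policy $\pi$ on the first $i$ steps, define a linear map $\Gamma_\pi:\BB_t\to\BB_{i,j}$ by
\[
(\Gamma_\pi y)(h)=\indic{h\text{ starts at }s}\sum_{h',h''}y(h'hh'').
\]
Here $h'$ ranges over segments from time $0$ to $i$ that start at $s^\circ$, follow $\pi$ and end at $s$. The segment $h''$ ranges over continuations of $h$ up to time $t$ that use only the action $a^\circ$. Similarly, let $\psi_\pi(y)=\sum_{h',h''}y(h'h'')$, where $h''$ now continues $h'$ from time $i$ to time $t$ using only $a^\circ$. Concatenating policies shows that $\Gamma_\pi$ and $\psi_\pi$ have norm at most one. Let $U^s_{i,j}$ agree with $U_{i,j}$ on segments starting at $s$ and vanish on the others. The Markov property gives
\[
\psi_\pi(U_{0,t})=p^\pi_\mu(i,s),\qquad\Gamma_\pi U_{0,t}=p_\mu^\pi(i,s)\,U^s_{i,j}.
\]

Choose $\pi_1,\dots,\pi_n$, with $n\le D$, whose functionals form a barycentric spanner of the restrictions $\psi_\pi|_T$. Let $\Gamma=\sum_l\Gamma_{\pi_l}$, which has norm at most $D$, and let $\bar p=\sum_lp^{\pi_l}_\mu(i,s)$.

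If $p_\mu(i,s)=0$, then $U^s_{i,j}=0\in\Gamma T$. Otherwise some $\pi$ has $p_\mu^\pi(i,s)\ge\kappa$, and
\[
\kappa-\beta\le|\psi_\pi(\tilde y)|\le\sum_l|\psi_{\pi_l}(\tilde y)|\le\bar p+D\beta .
\]
Hence $\bar p\ge\kappa/2$, and $U^s_{i,j}=\Gamma U_{0,t}/\bar p$ is within $D\beta/\bar p\le\beta'$ of $\Gamma T$. Let $T_{i,j}$ be the sum of the spaces $\Gamma T$ over all $s$. These spaces are supported on different starting states, and the norm is a maximum over starting states. This proves \eqref{eq:segments}.

\subsection{A Neumann Series}

This step is a discrete form of the classical parametrix expansion. For $i<j\le t$, choose $\tilde U_{i,j}\in T_{i,j}$ within $\beta'$ of $U_{i,j}$. Set $\tilde U_{i,i}=1$, and let $T_{i,i}$ be the constant functions. Define the defects
\[
E_{i,j}=\tilde U_{i,j-1}U_{j-1,j}-\tilde U_{i,j}\qquad(0\le i<j\le t).
\]
Since $U_{i,j-1}U_{j-1,j}=U_{i,j}$, we have $\|E_{i,j}\|\le2\beta'$. Also, $E_{i,j}$ lies \emph{exactly} in the subspace
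\[
\mathcal E_{i,j}=T_{i,j-1}\BB_{j-1,j}+T_{i,j}.
\]
As $\dim\BB_{j-1,j}=S^2AZ$, this subspace has dimension at most $B=2S^3AZD$.

The sum of $E_{i,j}U_{j,t}=\tilde U_{i,j-1}U_{j-1,t}-\tilde U_{i,j}U_{j,t}$ over $j$ telescopes, which gives
\[
U_{i,t}=\tilde U_{i,t}+\sum_{j=i+1}^tE_{i,j}U_{j,t}\qquad(0\le i\le t).
\]
Apply this identity $k$ times, starting from $i=0$, and multiply on the right by $U_{t,t+1}$:
\begin{align*}
U_{0,t+1}={}&\sum_{l=0}^{k-1}\ \sum_{0=j_0<\dots<j_l\le t}E_{j_0,j_1}\cdots E_{j_{l-1},j_l}\,\tilde U_{j_l,t}\,U_{t,t+1}\\
&+\sum_{0=j_0<\dots<j_k\le t}E_{j_0,j_1}\cdots E_{j_{k-1},j_k}\,U_{j_k,t+1}.
\end{align*}
The second line has norm at most $H^k(2\beta')^k=(4HD\beta/\kappa)^k$. The sum in the first line belongs to
\[
W=\sum_{l=0}^{k-1}\ \sum_{0=j_0<\dots<j_l\le t}\mathcal E_{j_0,j_1}\cdots\mathcal E_{j_{l-1},j_l}\,T_{j_l,t}\,\BB_{t,t+1},
\]
and $\dim W\le\sum_{l<k}(HB)^l\cdot B/2\le(HB)^k$. \qed

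\section{Proofs of the Sample Complexity Bounds}
\label{app:upper}

\subsection{Proof of Lemma \ref{lem:pad}}

Let $z_1,\dots,z_n$ be the net. We choose radii $r_i\in[\rho/4,\rho/2]$ in order. Given the earlier radii, define
\[
F_i(r)=\frac1n+\PP\big(\|Y-z_i\|\le r,\text{ and }\|Y-z_j\|>r_j+\rho'\text{ for all }j<i\big)\in[1/n,2].
\]
The progression $\rho/4,\ \rho/4+2\rho',\dots$ has at least $\rho/(8\rho')\ge12d/\zeta$ terms in $[\rho/4,\rho/2]$. Since $(1+\zeta)^{12d/\zeta}\ge2^{12d}>2n$, some term $r_i$ satisfies $F_i(r_i+\rho')\le(1+\zeta)F_i(r_i-\rho')$.

Assign each point of $\Sigma$ to the first $i$ for which it lies within $r_i$ of $z_i$. The resulting cells cover $\Sigma$ and have diameter at most $\rho$. Now let $i$ be the first index with $\|Y-z_i\|\le r_i+\rho'$. If $\|Y-z_i\|\le r_i-\rho'$, then all points within $\rho'$ of $Y$ are assigned to $i$. The failure probability is thus at most
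\[
\sum_i\big(F_i(r_i+\rho')-F_i(r_i-\rho')\big)\le\zeta\sum_iF_i(r_i-\rho')\le2\zeta,
\]
because the events appearing in the last sum are disjoint. \qed

\subsection{Proof of Lemma \ref{lem:regress}}

For $\pi\in\Pi_0$ and a function $f$ from segments to $\{-1,1\}$, let $\phi_{\pi,f}(y)=\sum_hf(h)y(h)$, where $h$ ranges over segments from $0$ to $t$ that start at $s^\circ$ and follow $\pi$. Then $\|y\|_{\Pi_0}=\max_{\pi,f}\phi_{\pi,f}(y)$, and $\phi_{\pi,f}(Y_t)$ is the expectation of $f$ when $\pi$ is played.

Choose at most $J$ of these functionals, denoted $\phi_l$, whose restrictions to $W$ form a barycentric spanner. By Hoeffding's inequality, the stated number of episodes gives estimates $\hat\phi_l$ within $\xi$ of every $\phi_l(Y_t)$ with probability at least $1-\zeta$. Return any $\hat Y_t\in\Sigma_t$ with $\dist(\hat Y_t,W)\le\xi$ and $|\phi_l(\hat Y_t)-\hat\phi_l|\le\xi$ for all $l$. If there is none, return an arbitrary point of $\Sigma_t$.

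When the estimates are accurate, $Y_t$ is itself feasible. Then $\hat Y_t-Y_t=y+e$ with $y\in W$ and $\|e\|\le2\xi$, and $|\phi_l(y)|\le4\xi$ for every $l$. So $\|\hat Y_t-Y_t\|_{\Pi_0}\le4J\xi+2\xi\le6J\xi$. \qed

\subsection{Proof of Theorem \ref{thm:lmdp}}

Let $N=\max\{M,S,A,H,Z,1/\sigma,1/\kappa,1/\eta\}$. Theorem~\ref{thm:lmdp} is the case $\Pi_0=\Pi$ of the following statement, together with the bound on value differences in Section~\ref{sec:prelim}.

\begin{proposition}
\label{prop:twophase}
For every $\delta>0$ there is a constant $C$ such that, for every nonempty $\Pi_0\subseteq\Pi$, some randomized algorithm does the following. It plays at most $K_0=N^C$ episodes with policies in $\Pi$, followed by at most $K_1=N^C\epsilon^{-2-\delta}$ episodes with policies in $\Pi_0$. On every instance, with probability at least $1-\eta$, it returns $\hat Y\in\Sigma_H$ with $\|\hat Y-Y_H\|_{\Pi_0}\le\epsilon/(2H)$.
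\end{proposition}

\paragraph{Parameters.} Let $q=1+\lceil4/\delta\rceil$ and $\ell=42+22q$. Replacing $N$ by a constant power of $\lceil N\rceil$, we may assume that $N$ is an integer larger than any required constant depending on $\delta$. Set
\[
d=N^7,\quad\zeta=N^{-5},\quad L=d/\zeta=N^{12},\quad D=N^{13},\quad\rho=D^{-128\ell(2\ell+3)},\quad\rho'=\rho N^{-13}.
\]

An LMDP is specified by at most $M(1+HS^2AZ)\le2N^6$ numbers in $[0,1]$. If the parameters of two LMDPs differ by at most $\gamma$ in every coordinate, telescoping the product of kernels shows that $\|Y_t-Y'_t\|\le(M+HSZ)\gamma\le2N^3\gamma$. Divide the parameter cube into subcubes of side at most $\rho/(8N^3)$, and choose one LMDP from each subcube that contains one. This gives a $(\rho/4)$-net of $\Sigma_t$ of size at most $\lceil8N^3/\rho\rceil^{2N^6}$. The size is at most $e^d$, because $1/\rho$ is a fixed power of $N$ and $N$ is large.

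\paragraph{Cells and subspaces.} Fix a finitely supported hyperprior $\Lambda$. Draw an instance from $\Lambda$, and then draw $w$. For each $1\le t<H$, apply Lemma~\ref{lem:pad} to the resulting random point $Y_t$ of $\Sigma_t$.

Fix such a $t$ and an index $m$. We have $Y_t=(1-w_m)b+w_mc$, where
\[
c=U_{0,t}(\mu_m),\qquad b=\sum_{j\ne m}\frac{w_j}{1-w_m}U_{0,t}(\mu_j).
\]
The segment from $b$ to $c$ lies in $\Sigma_t$. Theorem~\ref{thm:tangent} gives subspaces $T^m_{t,x}$ with error
\[
\beta=C_\ell L^{\ell+2}D^{-\ell}=C_\ell N^{24-\ell}
\]
and failure probability at most $\zeta$, provided that $w_m$ is replaced by an independent uniform variable. Given $(b,c)$, the actual weight $w_m$ has density at most $1/\sigma$. The actual failure probability is therefore at most $\zeta/\sigma$.

Let $T_{t,x}=\sum_mT^m_{t,x}$. Its dimension is at most $M(2\ell D+1)\le N^{15}$. Let $x_t$ be the cell of $Y_t$. Except with probability $HM\zeta/\sigma+2H\zeta$, the following hold for all $1\le t<H$:
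\begin{itemize}
\item[(i)] every point of $\Sigma_t$ within $\rho'$ of $Y_t$ lies in $x_t$;
\item[(ii)] $\dist(U_{0,t}(\mu_m),T_{t,x_t})\le\beta$ for every $m$.
\end{itemize}
This event depends only on the contexts and $w$. We condition on contexts and weights for which it holds.

\paragraph{Induction over time.} We have
\[
2HS^3AZ\cdot N^{15}\le N^{22},\qquad 4HN^{15}\beta/\kappa\le4C_\ell N^{41-\ell}\le N^{-22q}.
\]
In particular $\beta\le\kappa/(4N^{15})$, so Lemma~\ref{lem:amplify} applies. For any order $k$, write $J=N^{22k}$. By (ii), the amplification of $T_{t,x_t}$ has dimension at most $J$ and is within $J^{-q}$ of every $U_{0,t+1}(\mu_m)$. By convexity it is within $J^{-q}$ of $Y_{t+1}$. The initial space $W_1=\BB_1$ also has dimension at most $J$, and it contains $Y_1$. With $\xi=J^{-q}$, Lemma~\ref{lem:regress} gives error at most $6J^{1-q}$ from at most
\[
J\lceil2J^{2q}\log(2J/\zeta)\rceil\le J^{2q+2}
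\]
fresh episodes, except with probability $\zeta$.

For $t<H$, let $k_t$ be the least positive integer for which $6J^{1-q}\le\rho'$, and run the regression with all policies allowed. This order is bounded by a constant depending on $\delta$, so these stages use $N^{O_\delta(1)}$ episodes in total. If $\|\hat Y_t-Y_t\|\le\rho'$, then by (i) the algorithm selects the cell $x_t$, and the induction continues.

For $t=H$, let $k_H$ be the least positive integer for which $6J^{1-q}\le\epsilon/(4H)$, and run the regression with policies in $\Pi_0$. By minimality, $J\le N^{22}(24H/\epsilon)^{1/(q-1)}$. The number of episodes in this stage is therefore at most
\[
N^{O_\delta(1)}\,\epsilon^{-(2q+2)/(q-1)}\le N^{O_\delta(1)}\,\epsilon^{-2-\delta}.
\]
Finally, round $\hat Y_H$ to a fixed finite $\epsilon/(4H)$-net of $\Sigma_H$. The output has the required accuracy except with probability $HM\zeta/\sigma+3H\zeta\le4N^{-2}\le\eta$.

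\paragraph{Removing the hyperprior.} Let $\mathfrak A$ be the set of deterministic algorithms that obey the two budgets $K_0,K_1$ and output a point of the fixed net. Policies and trajectories range over finite sets, so $\mathfrak A$ is finite. Each instance $I$ defines a vector $\mathrm{err}(I)\in[0,1]^{\mathfrak A}$ of failure probabilities, taken over $w$ and the episodes.

For each $\Lambda$ we have constructed a member of $\mathfrak A$ whose average failure probability is at most $\eta$. Hence the convex hull of the vectors $\mathrm{err}(I)$ is disjoint from the open convex set $(\eta,\infty)^{\mathfrak A}$. A hyperplane separating the two sets has a nonnegative normal, which we scale to a probability vector $P$ on $\mathfrak A$. Then $\langle P,\mathrm{err}(I)\rangle\le\eta$ for every instance $I$. Running an algorithm drawn from $P$ proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:rmmdp}}

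We use the following guarantee for reward-free exploration \cite{jksy20}. In a tabular episodic MDP, one can collect $\poly(S,A,H,\log(1/(\tau\eta)))\cdot\tau^{-2}$ episodes without observing rewards so that, with probability at least $1-\eta$, the data yield a $\tau$-optimal Markov policy for every reward function with values in $[0,1]$.

\paragraph{Finding the states that matter.} Let $\tau=\epsilon/(16SH^2)$. Apply this guarantee to the shared transitions and the reward functions $\indic{s_t=s}$. For each $1\le t<H$ and each $s$, we obtain a Markov policy $\pi_{t,s}$ whose probability of reaching $(t,s)$ is within $\tau$ of the maximum. Estimate each of these probabilities to within $\tau$ by running the policy. We arrange that all of this succeeds with probability at least $1-\eta/3$.

Say that $(t,s)$ is \emph{kept} if its estimate is at least $2\tau$. Also keep $(0,s^\circ)$ and all pairs with $t=H$. A kept pair with $1\le t<H$ is reached by $\pi_{t,s}$ with probability at least $\tau$. No policy reaches a discarded pair with probability more than $4\tau$. This phase uses only states and actions, whose distribution does not depend on $w$. Conditionally on its outcome, $w$ still has distribution $\mW$.

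\paragraph{An auxiliary model.} Define an LMDP on times $-1,0,\dots,H$ with the same weights and two new states $\star$ and $\bot$, both of which pay zero. It starts at $\star$. At $\star$, the agent chooses the next state, which may be $\star$, $\bot$, or any original state that is kept at the next time. From an original state the original kernels apply, except that a discarded next state is replaced by the absorbing state $\bot$. Surplus actions duplicate existing ones. The model has $S+2$ states, at most $\max\{A,S+2\}$ actions and at most $Z+1$ reward values. Each of its contexts is $1$-reachable.

We can simulate an episode of this model. When the agent jumps from $\star$ to a kept pair $(t,s)$ with $1\le t<H$, we run $\pi_{t,s}$ in fresh real episodes until $s_t=s$, and then continue that episode. The event $s_t=s$ is independent of the context, so the context of the accepted episode has distribution $w$. A jump to $(0,s^\circ)$ needs a single real episode, and a jump at the final time needs none.

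Let $\Pi_0$ consist of the policies that jump to $(0,s^\circ)$ immediately. Apply Proposition~\ref{prop:twophase} to the auxiliary model with $\kappa=1$, accuracy $\epsilon/2$ and failure probability $\eta/3$. Allow $\lceil\tau^{-1}\log(3K_0/\eta)\rceil$ attempts for each of the first $K_0$ episodes. With probability at least $1-\eta/3$, this is enough for all of them. Each of the remaining $K_1$ episodes costs one real episode. Since $K_0$ does not depend on $\epsilon$, the total number of real episodes has the stated form.

\paragraph{Values.} The best policy in $\Pi_0$ for the returned model is within $\epsilon/2$ of the best policy in $\Pi_0$ for the auxiliary model. Policies in $\Pi_0$ correspond to original policies up to the first visit to a discarded pair, and we extend them arbitrarily after that. Such a visit has probability at most $4\tau SH$, so corresponding values differ by at most $4\tau SH^2=\epsilon/4$. The resulting policy is therefore $\epsilon$-optimal. \qed

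\subsection{Examples of Smooth Priors}
\label{app:examples}

Under the uniform distribution on the simplex, $w_m$ is independent of the proportions of the other weights and has density $(M-1)(1-w_m)^{M-2}\le M$. This proves example (a).

Now let $w=u/\|u\|_1$, where the $u_j$ are independent and positive, and let $\bar u=\sum_{j\ne m}u_j$. The proportions of the other weights are determined by $(u_j)_{j\ne m}$. Given these values, $w_m$ is increasing in $u_m$, with
\begin{equation}
\label{eq:jacobian}
\frac{dw_m}{du_m}=\frac{\bar u}{(u_m+\bar u)^2}.
\end{equation}
In example (b), $\bar u\ge\alpha/2$ and $u_m+\bar u\le3$, and $u_m$ has density $M/\alpha$. Thus $w_m$ has conditional density at most $18M/\alpha^2$. The distance bound follows from $\|u-\bar w\|_1=\|u-w\|_1\le2\alpha$.

\section{Proof of Theorem \ref{theorem-lower-anchor}}
\label{app:lower}
\makeatletter
\begingroup\edef\@currentlabel{5.1}\label{theorem-lower-anchor}\endgroup
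\makeatother

Let $\alpha=8M\sigma\le1$. Let $u_1,\dots,u_M$ be independent and uniform on $[1,1+\alpha]$, and let $w=u/\|u\|_1$. The derivative in \eqref{eq:jacobian} is at least $(M-1)/(4M^2)\ge1/(8M)$, so the distribution of $w$ is $\sigma$-smooth. Moreover, $|Mw_m-1|\le\alpha$ and $w_m\ge1/(2M)$ for all $m$.

We may draw the learner's internal randomness in advance. In each episode, its policy then matters only through the sequence $a\in\mA^{M-1}$ that it would play while live. Fix such a sequence. By induction on $j$, the contexts that are live before step $j$ are $j,\dots,M-1$, together with exactly one member of $\{1,\dots,j-1\}\cup\{M\}$. If $a_j=a_j^*$, then context $j$ dies. Otherwise that additional member dies, and context $j$ takes its place. So the $M$ contexts correspond bijectively to $M$ outcomes, namely death at one of the $M-1$ steps, or survival. The surviving context is $M$ exactly when $a=a^*$.

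The optimal value is therefore $w_M\ge1/(2M)$, and a $1/(4M)$-optimal policy must choose $a^*$ with probability at least $1/2$. Let $\mathcal F$ be the event that the learner either chooses $a^*$ in one of its $K$ episodes, or outputs a policy that chooses $a^*$ with probability at least $1/2$. A successful learner has $\PP(\mathcal F)\ge2/3$. This probability is unchanged if we set all rewards to zero, since no reward is paid before $a^*$ is first chosen.

Compare the zero-reward environment with a reference environment, in which each outcome is uniform regardless of the actions. In the zero-reward environment, the distribution of each outcome is a permutation of $w$. Its Kullback--Leibler divergence from the uniform distribution is at most $M\sum_m(w_m-1/M)^2\le\alpha^2$. By the chain rule and Pinsker's inequality, for every $a^*$ and $w$ the two transcripts are within total variation distance $\alpha\sqrt{K/2}$.

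The reference transcript does not depend on $a^*$, and it makes $\mathcal F$ hold for at most $K+2$ secrets. Averaging over a uniformly random secret gives
\[
\frac23\le\frac{K+2}{A^{M-1}}+\alpha\sqrt{K/2}.
\]
One of the two terms is at least $1/3$. Hence either $K\ge A^{M-1}/3-2$, or $K\ge2/(9\alpha^2)=1/(288M^2\sigma^2)$. \qed

\end{document}
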